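# SHARP GENERALIZATION RATES FOR GAUSSIAN signSGD: FROM ONE STEP TO LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian signSGD adds noise of scale $\sigma$ to a stochastic gradient and keeps only the signs. A recent stability analysis bounds its generalization error by a quantity exponential in the number of steps $T$, except under coordinate separability, and separates it from clean signSGD only for $T=1$. We determine the worst-case error over long horizons. For $L$-Lipschitz losses, $n$ examples and step size $\eta$, put $\varepsilon=L/\sigma\le1$ and $\gamma=L^2\eta T/(\sigma n)$. For $T\le n/\varepsilon^2$, and under explicit step-size conditions, the error is $\Theta(\gamma(1+\varepsilon\sqrt T))$ on smooth nonconvex losses and $\Theta(\gamma(1+\varepsilon^3\sqrt T))$ on smooth convex losses. Neither rate depends on the dimension $d$. Our upper bounds hold at every horizon and need no smoothness in the convex case. We also show that the noise lowers the worst-case error of signSGD by a factor of at least order $\sigma\sqrt d/L$ for every $T\le n$.

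## 1 INTRODUCTION

Sign-based optimizers transmit one bit per gradient coordinate (Bernstein et al., 2018). Their discontinuous updates obstruct the usual stability analysis. Gaussian noise before the sign (Chen et al., 2019) makes the law of an update depend smoothly on the gradient.

Anonymous (2026) uses this smoothness to bound the generalization error of Gaussian signSGD. That work leaves three questions open. Its general bound is exponential in $T$, and the true growth is unknown even for convex losses. Its Euclidean bound carries a factor $\sqrt d$ already at $T=1$. Finally, its comparison with clean signSGD covers a single update.

We address all three. Rates are expressed through
$$\varepsilon=\frac L\sigma,\qquad \gamma=\frac{L^2\eta T}{\sigma n}.$$
Up to a constant, $\gamma$ is the bound of Hardt et al. (2016) for smooth convex SGD with step size $\eta/\sigma$.

Table 1: Generalization bounds for noisy sign methods at large noise. For losses that are $L_1$-Lipschitz in $\ell_1$, set $L=\sqrt d\,L_1$. The constant $\beta_1$ is the $\ell_1$-smoothness. Section 4 gives the conditions for our results.

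| Reference | Losses | Bound |
|---|---|---|
| Banerjee et al. (2022), logistic signs | Second moment at most $M^2$ | $O(M\varepsilon\sqrt T/n)$ |
| Anonymous (2026), Theorem 2 | Lipschitz and smooth in $\ell_1$ | $O(\gamma\,e^{\beta_1\eta T/\sigma})$ |
| Anonymous (2026), Theorem 3 | Also separable and convex | $O(\gamma)$ |
| Anonymous (2026), Theorem 5 | Lipschitz in $\ell_2$, $T=1$ | $O(\sqrt d\,\gamma)$ |
| Theorem 1 | Convex, or $\ell_1$-Lipschitz, or smooth with small steps | $O(\gamma(1+\varepsilon\sqrt T))$ |
| Corollary 1 | Smooth nonconvex | $\Theta(\gamma(1+\varepsilon\sqrt T))$ |
| Corollary 1 | Smooth convex | $\Theta(\gamma(1+\varepsilon^3\sqrt T))$ |

We make three contributions.

1. We prove dimension-free upper bounds that grow at most as $T^{3/2}/n$ for $\sigma\ge L$. They need neither separability nor nested step sizes.
2. We prove matching lower bounds on the generalization error itself, using one coordinate for nonconvex losses and two for convex losses. In particular, convexity alone does not give a bound linear in $T$.
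3. We separate Gaussian from clean signSGD for every $T\le n$. For $T=1$, we lower the noise threshold from order $L$ to order $L/\sqrt d$, below which noise gains at most a constant factor.

## 2 RELATED WORK

**Sign-based and rounded updates.** Karimireddy et al. (2019) show that the bias of signSGD can prevent convergence on convex problems. Huang et al. (2026) bound its generalization error through the smallest nonzero gradient coordinate. For SGD on a grid, Shin & Park (2026) show that deterministic rounding can be unstable on smooth convex losses in two dimensions, and that stochastic rounding costs a factor $d^{1/4}$. Our estimate (8) is a squared-distance bound of the same kind as theirs. The closest work is Anonymous (2026), whose algorithm, problem classes and worst-case comparison we adopt.

**Stability of noisy algorithms.** Mou et al. (2018), Li et al. (2020) and Banerjee et al. (2022) obtain $\sqrt T/n$ rates by comparing the laws of trajectories on neighboring datasets. We use their comparison. Their bounds scale with the range or second moment of the loss. For a Lipschitz loss with $f(0,z)=0$, the constant $M$ in Table 1 can be of order $L\eta\sqrt{dT}$, which gives $\sqrt d\,\gamma$ at best. Our main task is to bound the variance of the final loss sharply and without dimension factors.

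**Transport and concentration.** Dimension-free concentration of convex functions on the cube is due to Talagrand. Its proof by sequential coupling is due to Marton (1996); see also Samson (2000) and Gozlan et al. (2017). Djellout et al. (2004) combine entropy couplings with dissipative drift for diffusions. We use Marton's coupling from both sides at once, which lets a drift argument survive the lattice structure of sign updates.

## 3 PRELIMINARIES

Let $S=(z_1,\dots,z_n)\sim D^n$, and let $R_S$ and $R_D$ be the empirical and population risks of a loss $f$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Definition 1 (Algorithm and error).** Fix deterministic steps $\eta_t\in[0,\eta]$. Starting from $W_0=0$, let
$$W_{t+1}=W_t-\eta_ts_t,\qquad s_t=\operatorname{sign}\big(\nabla f(W_t,z_{I_t})+\xi_t\big),$$
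with independent $I_t\sim\mathrm{Unif}([n])$ and $\xi_t\sim\mathcal N(0,\sigma^2I_d)$. Clean signSGD has $\sigma=0$ and $\operatorname{sign}(0)=0$. Set $\mathrm{gen}=|\mathbb E[R_D(W_T)-R_S(W_T)]|$.

**Assumption 1.** Each $f(\cdot,z)$ is differentiable and $L$-Lipschitz in $\ell_2$. The loss is jointly measurable, and $\mathbb E|f(0,Z)|<\infty$.

**Assumption 2.** Each $f(\cdot,z)$ is (a) convex, or (b) $\beta$-smooth with $\beta\eta\sqrt d\le L$, or (c) $(L/\sqrt d)$-Lipschitz in $\ell_1$.

**Definition 2 (Worst-case error).** The class $\mathcal C_{\rm nc}$ contains the problems $(f,D)$ that satisfy Assumption 1 and have $\beta$-smooth losses. Its subclass with convex losses is $\mathcal C_{\rm cv}$. We write $\mathcal E_\sigma(\mathcal C)$ for the supremum of $\mathrm{gen}$ over $\mathcal C$ when $\eta_t=\eta$.

Anonymous (2026) takes $\beta=2L$. Condition (b) is then the restriction $\eta\sqrt d\le1/2$ used in the convex separation of that paper.

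**Lemma 1 (Bousquet & Elisseeff, 2002; Hardt et al., 2016).** *For a randomized algorithm $A$, the error $\mathrm{gen}$ is at most the supremum of $|\mathbb Ef(A(S),z)-\mathbb Ef(A(S'),z)|$ over all $z$ and all datasets $S,S'$ differing in one example.*

## 4 GENERALIZATION ERROR OF GAUSSIAN SIGNSGD

We give upper bounds, then matching lower bounds, and finally the comparison with clean signSGD. The proofs are in Appendices A, B and C.

### 4.1 Dimension-free upper bounds

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $n,d,T$.*

1. ***General losses.*** *If $\sigma\ge L$, then $\mathrm{gen}\le C\gamma(1+\varepsilon\sqrt T)$.*
2. ***Convex losses.*** *If $\sigma\ge L$ and every $f(\cdot,z)$ is convex, then*
$$\mathrm{gen}\le C\gamma\big(1+\varepsilon^3\sqrt T+\omega\big),\qquad \omega=\min\{\varepsilon T^{1/4},\ \varepsilon^{1/2}d^{1/4}\}.$$
3. ***Arbitrary noise.*** *For every $\sigma>0$, $\mathrm{gen}\le C\gamma\min\{n,\ T,\ e^{2\varepsilon^2}\sqrt T\}$.*

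*Without Assumption 2, part 1 holds with an additional factor $d^{1/4}$.*

For $\varepsilon\le1$, replacing one example moves the law of the trajectory by about $\varepsilon\sqrt T/n$. The error is at most this quantity times the standard deviation of the final loss. Noise contributes $L\eta\sqrt T$ to that deviation, and drift contributes up to $L\eta\varepsilon T$. For convex losses, the part of the mean update that is linear in the gradient is monotone. The cubic remainder contributes only $L\eta\varepsilon^3T$.

The term $\omega$ comes from the lattice. It is dominated by the other two terms if $T\le\varepsilon^{-4}$, if $T\ge\varepsilon^{-8}$, or if $d\le\varepsilon^{-2}$.

### 4.2 Matching lower bounds

**Theorem 2.** *Let $\sigma\ge L$. Then $\mathcal E_\sigma(\mathcal C_{\rm cv})\ge c\gamma$. If also $2\le T\le n/\varepsilon^2$, the following hold for a sufficiently large absolute constant $C_0$.*

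1. ***Nonconvex setting.*** *If $\beta\eta T/\sigma\ge C_0\log T$, then $\mathcal E_\sigma(\mathcal C_{\rm nc})\ge c\gamma(1+\varepsilon\sqrt T)$.*
2. ***Convex setting.*** *If $d\ge2$ and $\varepsilon^4\beta\eta T/\sigma\ge C_0\log T$, then $\mathcal E_\sigma(\mathcal C_{\rm cv})\ge c\gamma(1+\varepsilon^3\sqrt T)$.*

**Corollary 1 (Sharp rates).** *Suppose $\beta\eta\sqrt d\le L$. Under the respective conditions of Theorem 2,*
$$\mathcal E_\sigma(\mathcal C_{\rm nc})=\Theta\!\left(\frac{L^2\eta T}{\sigma n}\Big(1+\frac L\sigma\sqrt T\Big)\right),\qquad 
\mathcal E_\sigma(\mathcal C_{\rm cv})=\Theta\!\left(\frac{L^2\eta T}{\sigma n}\Big(1+\frac{L^3}{\sigma^3}\sqrt T\Big)\right).$$
*For $\mathcal C_{\rm cv}$, the condition $\beta\eta\sqrt d\le L$ can be replaced by $T\ge\varepsilon^{-8}$.*

To deduce this, note that the convex conditions give $\sqrt d\le L/(\beta\eta)\le\varepsilon^5T$. Hence $\omega\le\varepsilon^3\sqrt T$, which also holds when $T\ge\varepsilon^{-8}$.

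The nonconvex condition says that the exponential factor in Table 1 has reached a fixed power of $T$. From that point on, the true amplification is $1+\varepsilon\sqrt T$. In the convex construction, label noise slightly weakens the response of one coordinate, and the affected coordinate depends on the example. This creates an unstable direction although every loss is convex.

### 4.3 A multi-step separation between Gaussian and clean signSGD

**Theorem 3.** *Let $d\ge2$, $T\le n$ and $\beta,\eta,\sigma>0$. Let $\mathcal C=\mathcal C_{\rm cv}$, or let $\mathcal C=\mathcal C_{\rm nc}$ with $\beta\eta\sqrt d\le L$. Then*
$$\mathcal E_0(\mathcal C)\ge \frac{cL\eta\sqrt d\,T^{3/2}}n,\qquad 
\frac{\mathcal E_\sigma(\mathcal C)}{\mathcal E_0(\mathcal C)}\le\frac{CL}{\sigma\sqrt d}\min\{\sqrt T,e^{2\varepsilon^2}\}.$$
*For $T=1$, the ratio is $\Theta(\min\{1,L/(\sigma\sqrt d)\})$.*

Thus a noise level $\sigma\ge CL$, chosen independently of $T$, separates the two methods for all $T\le n$. The gain grows at least as $\sqrt d$. By comparison, Theorem 5 of Anonymous (2026) bounds the ratio by $O(L/\sigma)$ at $T=1$.

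## 5 CONCLUSION

In the regime of Corollary 1, the worst-case error of Gaussian signSGD is independent of dimension and eventually grows as $T^{3/2}/n$. Convexity reduces this term by a factor of order $\sigma^2/L^2$.

We do not claim sharp multi-step rates for $\sigma\ll L$, for $T>n/\varepsilon^2$, or below the logarithmic thresholds of Theorem 2. We also do not know whether $\omega$ is needed outside Corollary 1; it costs at most a factor of order $\varepsilon^{-1/2}$. All results concern the generalization gap and do not compare population risks.

## A UPPER BOUNDS FOR GAUSSIAN SIGNSGD

In all appendices we replace $f(w,z)$ by $f(\eta w,z)/(L\eta)$. This divides the error by $L\eta$ and reduces to
$$L=\eta=1,\qquad \sigma=1/\varepsilon,\qquad\gamma=\varepsilon T/n.$$
The smoothness constant becomes $\bar\beta=\beta\eta/L$, in terms of the original parameters.

Let $\Phi$ be the standard normal CDF, $q=2\Phi-1$ and $c_0=q'(0)=\sqrt{2/\pi}$. Then $|q(x)|\le|x|$ and $|q(x)-c_0x|\le|x|^3/6$. The law $\pi_g$ of $\operatorname{sign}(g+\mathcal N(0,I_d))$ has independent coordinates with means $q(g_j)$. Data processing from Gaussians gives
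$$\chi^2(\pi_g\|\pi_{g'})\le e^{\|g-g'\|^2}-1.\tag{1}$$
We use that $\chi^2$ is convex in each argument. Write $P_S$ for the law of $(s_0,\dots,s_{T-1})$ on a fixed dataset $S$. The iterates are functions of this sequence.

### A.1 Proof of Theorem 1

Fix $z$ and put $\phi=f(\cdot,z)$. Lemma 3 below provides $\Gamma\ge1$ such that every law $Q$ on sign sequences satisfies
$$|\mathbb E_Q\phi(W_T)-\mathbb E_{P_S}\phi(W_T)|\le C\sqrt T\big(\Gamma+\sqrt{\mathrm{KL}(Q\|P_S)}\big).\tag{2}$$
Let $Q$ be $P_S$ conditioned on an upper or lower deviation of $\phi(W_T)$ from its mean by at least $x$. If that event has probability $p>0$, then (2) gives $x\le C\sqrt T(\Gamma+\sqrt{\log(1/p)})$. Integrating these tails yields $\operatorname{Var}_{P_S}\phi(W_T)\le CT\Gamma^2$.

Let $S'$ differ from $S$ at position $r$. At a fixed history, let $\pi^i$ be the sign law for example $i$, and let $\pi'$ be the law for the replacement. By convexity of $1/x$ and (1), the one-step $\chi^2$ divergence is
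$$\frac1{n^2}\sum_s\frac{(\pi'(s)-\pi^r(s))^2}{n^{-1}\sum_i\pi^i(s)}
\le\frac2{n^2}\max_i\big[\chi^2(\pi'\|\pi^i)+\chi^2(\pi^r\|\pi^i)\big]\le\frac{h^2}T,$$
where $h^2=4T(e^{4\varepsilon^2}-1)/n^2$. Iterated conditioning gives $\chi^2(P_{S'}\|P_S)\le e^{h^2}-1$, and hence $\mathrm{KL}(P_{S'}\|P_S)\le h^2$.

If $h\le1$, apply Cauchy–Schwarz with the variance bound. If $h>1$, apply (2) with $Q=P_{S'}$. In both cases Lemma 1 gives
$$\mathrm{gen}\le Ch\sqrt T\,\Gamma.$$
For $\varepsilon\le1$ we have $h\le C\varepsilon\sqrt T/n$. This proves parts 1 and 2, and the statement without Assumption 2. For $\varepsilon>1$, taking $\Gamma=1+\varepsilon\sqrt T$ gives $C\gamma e^{2\varepsilon^2}\sqrt T$. For $\varepsilon\le1$, that bound follows from part 1.

For the rest of part 3, condition on the index sequence. The two laws agree unless $r$ is sampled, which has probability at most $\min\{1,T/n\}$. When it is sampled, Lemma 2(c) applies with $K^2\le2\varepsilon^2T$ and bounds the loss difference by $C\varepsilon T$. ∎

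**Lemma 2 (Two-sided coupling).** *Let $Q,Q'$ be laws on sign sequences. Order the bits by time and then by coordinate. Let $a_{t,j}$ and $a'_{t,j}$ be the conditional means of bit $(t,j)$ given the earlier bits of the respective sequence. With independent $U_{t,j}\sim\mathrm{Unif}[-1,1]$, generate $s\sim Q$ and $s'\sim Q'$ by*
$$s_{t,j}=\operatorname{sign}(a_{t,j}-U_{t,j}),\qquad s'_{t,j}=\operatorname{sign}(a'_{t,j}-U_{t,j}).$$
*Define*
$$K^2=\sum_{t<T}\mathbb E(\|a_t\|^2+\|a'_t\|^2),\quad A_t=-\sum_{i<t}\eta_i(a_i-a_i'),\quad N_t=W_t-W_t'-A_t.$$

*(a) Both $\|\mathbb E[N_t\mid s]\|_{L^2}$ and $\|\mathbb E[N_t\mid s']\|_{L^2}$ are at most $\sqrt6K$.*

*(b) $\sum_t\mathbb E\|s_t-s'_t\|^2=2\sum_t\mathbb E\|s_t-s_t'\|_1\le2\sqrt{2dT}\,K$.*

*(c) Under Assumptions 1 and 2, $|\mathbb E\phi(W_T)-\mathbb E\phi(W_T')|\le C\sqrt TK$. Under Assumption 1 alone, the bound is $Cd^{1/4}(1+\sqrt TK)$.*

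**Lemma 3 (Transport inequality).** *Under Assumptions 1 and 2, inequality (2) holds with $\Gamma=1+\varepsilon\sqrt T$. Without Assumption 2, it holds with $C$ replaced by $Cd^{1/4}$. For convex losses and $\varepsilon\le1$, it holds with $\Gamma=1+\varepsilon^3\sqrt T+\omega$.*

#### A.1.1 Proof of Lemma 2

**(a)** Consider one bit, drop its indices, and condition on all earlier uniforms. Put $\zeta=(s-s')-(a-a')$. Since $\zeta$ is centered, $\mathbb E[\zeta\mid s]=\vartheta(s-a)$ for some $\vartheta$. This vanishes if $|a|=1$, so suppose $|a|<1$.

By symmetry, assume $a\ge a'$. Then $s=-1$ forces $s'=-1$, which gives $\vartheta=(a-a')/(1+a)\in[0,1]$. The second moment $\vartheta^2(1-a^2)$ is at most $3(a-a')^2$ if $|a|\le1/2$, and at most $3a^2$ otherwise. In both cases it is at most $6(a^2+a'^2)$.

Now let $\hat\zeta_{t,j}$ be the conditional mean of $\zeta_{t,j}$ given the whole sequence $s$. Later bits of $s$ depend only on its own earlier bits and on fresh uniforms. Hence $\hat\zeta_{t,j}$ depends only on the bits up to $(t,j)$, and these variables are martingale differences. Jensen's inequality gives $\mathbb E\hat\zeta_{t,j}^2\le6\mathbb E(a_{t,j}^2+a_{t,j}'^2)$. Since $N_t=-\sum_{i<t}\eta_i\zeta_i$, orthogonality proves the first bound. The second is symmetric.

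**(b)** We have $\mathbb E|s_{t,j}-s'_{t,j}|=\mathbb E|a_{t,j}-a'_{t,j}|$. Sum and apply Cauchy–Schwarz.

**(c)** Cauchy–Schwarz gives $\|A_T\|_{L^2}\le\sqrt{2T}K$. Orthogonality and (b) give $\mathbb E\|N_T\|^2\le2\sqrt{2dT}K$. These imply the claim under Assumption 1 alone.

If $\phi$ is convex, then $\nabla\phi(W_T)$ is a function of $s$ with norm at most one, so
$$\mathbb E[\phi(W_T)-\phi(W_T')]\le\mathbb E\langle\nabla\phi(W_T),A_T+N_T\rangle\le\|A_T\|_{L^2}+\sqrt6K.\tag{3}$$
If $\phi$ is $\bar\beta$-smooth with $\bar\beta\sqrt d\le1$, then
$$\phi(W_T)-\phi(W_T')\le\|A_T\|+\langle\nabla\phi(W_T'),N_T\rangle+\tfrac{\bar\beta}2\|N_T\|^2,$$
and each term has expectation at most $C\sqrt TK$. If $\phi$ is $d^{-1/2}$-Lipschitz in $\ell_1$, use (b). Exchanging the two sequences gives the absolute values. ∎

#### A.1.2 Proof of Lemma 3

Apply Lemma 2 with $Q'=P_S$. Let $Q_t$ and $P_t$ be the conditional laws of step $t$ under $Q$ and $P_S$. Put $H_t=\mathbb E_Q\mathrm{KL}(Q_t\|P_t)$, so that $H:=\sum_tH_t=\mathrm{KL}(Q\|P_S)$.

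The law $\pi_0$ is uniform. The variational formula for relative entropy and (1) give
$$\mathrm{KL}(Q_t\|\pi_0)\le2\,\mathrm{KL}(Q_t\|P_t)+\log\big(1+\chi^2(P_t\|\pi_0)\big)\le2\,\mathrm{KL}(Q_t\|P_t)+\varepsilon^2.$$
By the chain rule and Pinsker's inequality, $\mathbb E\|a_t\|^2\le2\,\mathbb E_Q\mathrm{KL}(Q_t\|\pi_0)\le4H_t+2\varepsilon^2$. Likewise $\mathbb E\|a'_t\|^2\le2\varepsilon^2$. Therefore
$$K^2\le4(H+\varepsilon^2T).\tag{4}$$
Together with Lemma 2(c), this proves the first two statements.

Now let the losses be convex and $\varepsilon\le1$. Under $P_t$, the projection of $s_t$ on a unit vector is sub-Gaussian with variance proxy $1+\varepsilon^2\le2$. To see this, apply Hoeffding's lemma first given the sampled index, and then to the conditional mean, which lies in $[-\varepsilon,\varepsilon]$. The variational formula then gives $\|\mathbb E_{Q_t}s_t-\mathbb E_{P_t}s_t\|^2\le4\,\mathrm{KL}(Q_t\|P_t)$.

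Let $\mathcal F_t$ be the joint history before step $t$, and put $\Delta_t=\nabla R_S(W_t)-\nabla R_S(W_t')$. The cubic estimate for $q$ yields
$$\mathbb E[a_t-a_t'\mid\mathcal F_t]=\mathbb E[s_t-s_t'\mid\mathcal F_t]=c_0\varepsilon\Delta_t+e_t,\qquad 
E:=\sum_t\|e_t\|_{L^2}\le2\sqrt{TH}+\varepsilon^3T.\tag{5}$$
Convexity gives $\langle A_t+N_t,\Delta_t\rangle\ge0$. One gradient in $\Delta_t$ is a function of $s$, and the other is a function of $s'$. The two bounds of Lemma 2(a) therefore give
$$-\mathbb E\langle A_t,\Delta_t\rangle\le\mathbb E\langle N_t,\Delta_t\rangle\le2\sqrt6K.\tag{6}$$

Let $m=\max_{t\le T}\|A_t\|_{L^2}$. Expand $\|A_{t+1}\|^2$, use (5) and (6), and sum over $t$. This gives $m^2\le4\sqrt6\,\varepsilon TK+2mE+2K^2$. By (4),
$$m+K\le C\big(E+K+\sqrt{\varepsilon TK}\big)\le C\sqrt T\big(1+\sqrt H+\varepsilon^3\sqrt T+\varepsilon T^{1/4}\big).\tag{7}$$
With (3) and its symmetric version, this proves the claim for the first entry of $\omega$.

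The second entry can be the smaller one only if $d\le T$. In that case put $m'=\max_{t\le T}\|W_t-W_t'\|_{L^2}$. Expanding the squared distance and using convexity, (5) and Lemma 2(b) gives
$$m'^2\le2m'E+2\sqrt{2dT}\,K.\tag{8}$$
By (4) and $d\le T$, we get $m'\le C\sqrt T(1+\sqrt H+\varepsilon^3\sqrt T+\varepsilon^{1/2}d^{1/4})$. Lipschitz continuity of $\phi$ finishes the proof. ∎

## B LOWER BOUNDS FOR GAUSSIAN SIGNSGD

For $b$ uniform on $\{\pm1\}$, take the linear loss $f(w,b)=b\langle\mathbf 1,w\rangle/\sqrt d$. If $\bar b$ is the sample mean, then $\mathbb E[W_T\mid S]=-T\bar b\,q(\varepsilon/\sqrt d)\mathbf 1$. Since $\mathbb E\bar b^2=1/n$,
$$\mathrm{gen}=\sqrt d\,q(\varepsilon/\sqrt d)\,\frac Tn\ge c\min\{\varepsilon,\sqrt d\}\frac Tn.\tag{9}$$
This proves $\mathcal E_\sigma(\mathcal C_{\rm cv})\ge c\gamma$. For clean signSGD, the same loss gives $\sqrt d\,T/n$.

The two remaining constructions share a setup. We take $f=\alpha_0F$ with $\|\nabla F\|\le3$, and $D$ uniform on at most four points. Put $\alpha=\alpha_0\varepsilon$, so that $\alpha^2T\le\alpha_0^2n$. Coordinates that do not enter $F$ are ignored. The absolute constant $\alpha_0$ will be small and another absolute constant $J$ will be large. Until they are fixed, $c$ and $C$ depend on neither. Let $\psi$ be the Huber function with
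$$\psi(0)=0,\qquad\psi'(x)=\max\{-1,\min\{1,x/\rho\}\}.$$

Unless stated otherwise, expectations refer to the *population chain*, which draws a fresh example from $D$ at each step. Let $B_t$ be the martingale part of $W_t$ in this chain, and $\Delta B_t=B_{t+1}-B_t$. Let $\pi_{t,z}$ be the conditional sign law when $z$ is drawn, and let $\bar\pi_t$ be its average over $z$. Define
$$r_{t,z}=\frac{\pi_{t,z}(s_t)}{\bar\pi_t(s_t)}-1,\qquad M_z=\sum_{t<T}r_{t,z},\qquad \tilde F_z=F(W_T,z)-\operatorname{avg}_{z'}F(W_T,z').$$
The $r_{t,z}$ are martingale differences. By (1), their conditional variances are at most $C\alpha^2$. Lemma 4 below bounds the error from below through
$$\mathcal R=\operatorname{avg}_z\mathbb E[M_z\tilde F_z].$$

### B.1 Proof of Theorem 2: Nonconvex setting

Put $\lambda=\alpha\sqrt T$. If $\lambda<J^2$, then (9) suffices. Otherwise set $\rho=\alpha T/(J\log\lambda)$ and, for $b\in\{\pm1\}$,
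$$F(w,b)=bw-\psi\big((|w|-\sqrt T)_+\big),\qquad w\in\mathbb R.$$
The loss $f$ is $(\alpha_0/\rho)$-smooth. The hypothesis reads $\bar\beta\varepsilon T\ge C_0\log T$, so $\alpha_0/\rho\le\bar\beta$ for large $C_0$.

The population chain has steps $\pm1$ and is symmetric under $w\mapsto-w$. Its drift points away from zero and has magnitude $\Theta(\alpha\min\{1,(|w|-\sqrt T)_+/\rho\})$. The function $V_t(w)=\mathbb E[W_T\mid W_t=w]$ is odd. It is nondecreasing on each parity class, because two copies of equal parity cannot cross without meeting. Hence $\mathbb E[W_T\Delta B_t\mid\text{past}]\ge0$.

Let $m_b$ be the conditional mean of $s_t$ given label $b$, and let $\bar m=(m_++m_-)/2$. Direct calculation gives
$$r_{t,b}=-b\,\vartheta_t\Delta B_t,\qquad\vartheta_t=\frac{m_+-m_-}{2(1-\bar m^2)}\ge c\alpha.$$
Let $\tau$ be the first time that $|W_t|\ge\sqrt T$, capped at $\lfloor T/2\rfloor$. Then $B_\tau=W_\tau$. Since $\tilde F_b=bW_T$, discarding the nonnegative terms with $t\ge\tau$ gives
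$$|\mathcal R|\ge c\alpha\,\mathbb E[W_\tau V_\tau(W_\tau)].\tag{10}$$
Because $V_t(0)=0$, for $w>0$ we have $V_t(w)=\mathbb E[W_T;\ \text{no later visit to }0\mid W_t=w]$. In particular the integrand in (10) is nonnegative.

We claim that $V_t(w)\ge c\alpha T$ for $w\ge\sqrt T$ and $t\le T/2$. While positive, the chain dominates a simple random walk. So with probability at least $c$, it reaches $5\sqrt T$ within $T/8$ steps without visiting zero. With conditional probability at least $3/4$, its martingale part then moves by at most $2\sqrt T$ up to time $T$.

On these events, let $Y$ be $\sqrt T$ plus the drift accumulated since reaching $5\sqrt T$. By induction $W-\sqrt T\ge Y$, and each step raises $Y$ by at least $c\alpha\min\{1,Y/\rho\}$. Since $\sqrt T\le\rho\le\lambda\sqrt T$, the process $Y$ reaches $\rho$ within $C\rho\log\lambda/\alpha+1=CT/J+1\le T/8$ steps. At least $T/4$ steps remain, and each adds $c\alpha$. This proves the claim.

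By the central limit theorem, $|W_\tau|\ge\sqrt T$ with probability at least $c$. Thus $|\mathcal R|\ge c\alpha^2T^{3/2}$. Also $\|W_T\|_{L^2}\le C\alpha T$. For small $\alpha_0$, Lemma 4 gives $\mathrm{gen}\ge c\alpha_0\alpha^2T^{3/2}/n$, which has order $\gamma\varepsilon\sqrt T$. ∎

**Lemma 4 (Linear response).** *In the setup above, for small enough $\alpha_0$,*
$$\frac{n\,\mathrm{gen}}{\alpha_0}\ge|\mathcal R|-C\alpha_0\,\alpha\sqrt T\,\max_z\big(\operatorname{Var}\tilde F_z\big)^{1/2}.$$

#### B.1.1 Proof of Lemma 4

Let $\theta_z$ be the empirical frequency of $z$ minus $D(z)$. Then $R_S(W_T)-R_D(W_T)=\alpha_0\sum_z\theta_z\tilde F_z$. For fixed $S$, the density of $P_S$ with respect to the population chain is $\Lambda_T$, where $\Lambda_t=\prod_{i<t}(1+\langle\theta,r_i\rangle)$.

With $x=C\alpha^2T\|\theta\|^2$, iterated conditioning gives $\mathbb E(\Lambda_t-1)^2\le e^x-1$. The remainder
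$$\Lambda_T-1-\langle\theta,M\rangle=\sum_{t<T}(\Lambda_t-1)\langle\theta,r_t\rangle$$
is therefore centered, with second moment at most $x^2e^x$. Hence
$$\Big|\mathbb E_{P_S}\tilde F_z-\mathbb E\tilde F_z-\sum_{z'}\theta_{z'}\mathbb E[M_{z'}\tilde F_z]\Big|\le xe^{x/2}\big(\operatorname{Var}\tilde F_z\big)^{1/2}.$$

Multiply by $\theta_z$, sum over $z$, and average over $S$. We have $\mathbb E_S\theta=0$ and $n\,\mathbb E_S\theta_z\theta_{z'}=D(z)\mathbf 1_{z=z'}-D(z)D(z')$. Since $\sum_z\tilde F_z=0$, the main term is $\mathcal R/n$.

Hoeffding's inequality gives $\Pr(\|\theta\|>v)\le8e^{-nv^2/2}$. As $\alpha^2T\le\alpha_0^2n$ with $\alpha_0$ small,
$$\mathbb E_S\big[\|\theta\|\,xe^{x/2}\big]\le C\alpha^2Tn^{-3/2}\le C\alpha_0\alpha\sqrt T/n.\qquad∎$$

### B.2 Proof of Theorem 2: Convex setting

Now put $\lambda=\alpha^3\sqrt T$. By (9), we may assume $\lambda\ge J^2$. Set
$$\delta=\frac{\alpha^2}8,\qquad\rho=\frac{\alpha^5T}{J\log\lambda},\qquad p=p_0+w_1+w_2,\qquad y=w_1-w_2,$$
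with $p_0$ chosen below. For $z=(k,b)\in\{1,2\}\times\{\pm1\}$, define
$$F(w,(1,b))=\psi(p+\delta y)+bw_1,\qquad F(w,(2,b))=\psi(p-\delta y)+bw_2.$$
These losses are convex, $3$-Lipschitz and $(3/\rho)$-smooth. The hypothesis reads $\bar\beta\varepsilon^5T\ge C_0\log T$, so $f$ is $\bar\beta$-smooth for large $C_0$.

**The drift.** On $[-1,1]$, define the odd functions
$$q_1(u)=\tfrac12\big[q(\alpha(1+\delta)u+\alpha)+q(\alpha(1+\delta)u-\alpha)\big],\qquad q_2(u)=q(\alpha(1-\delta)u),$$
and $g_\pm=q_2\pm q_1$. Differentiation gives
$$\log\frac{q_1'(u)}{q_2'(u)}=\log\frac{1+\delta}{1-\delta}-\frac{\alpha^2}2-2\alpha^2\delta u^2+\log\cosh\big(\alpha^2(1+\delta)u\big)=-\frac{\alpha^2}4+O(\alpha^4).$$
Thus $g_\pm$ are increasing, with $g_+'=\Theta(\alpha)$ and $g_-'=\Theta(\alpha^3)$.

Write $u_t=\psi'(p_t+\delta y_t)$ and $v_t=\psi'(p_t-\delta y_t)$. The drifts of $p_t$ and $y_t$ are $-\mu_t$ and $\nu_t$, where
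$$\mu_t=\tfrac12[g_+(u_t)+g_+(v_t)],\qquad\nu_t=\tfrac12[g_-(u_t)-g_-(v_t)].$$
We have $p_t\mu_t\ge0$ and $y_t\nu_t\ge0$, so $p$ is pulled toward zero while $y$ is pushed away. Put $\mu=g_+(1)=\Theta(\alpha)$, $\nu=g_-(1)=\Theta(\alpha^3)$, $t_*=\lfloor T/2\rfloor$ and $p_0=\mu t_*$. Let $B^p,B^y$ be the martingale parts of $p,y$.

**The response.** By Lemma 5 below and optional stopping, for large $J$,
$$2\,\mathbb E\langle B_T,W_T\rangle=\mathbb E[B^p_Tp_T+B_T^yy_T]=\frac{\nu T}2\,\mathbb E|y_\tau|+o(\nu T^{3/2})\ge c\nu T^{3/2}.$$
We have $|\tilde F_{(k,b)}-bW_{T,k}|\le\delta|y_T|$. Lemma 5 also gives $\|y_T\|_{L^2}\le C\nu T$, and shows that $W_{T,k}$ and $\tilde F_z$ have standard deviation at most $C\nu T$.

Every sign pattern has conditional probability $\frac14(1+O(\alpha))$. Changing $b$ from $-1$ to $1$ raises the mean of coordinate $k$ by $2c_0\alpha+O(\alpha^3)$. Therefore
$$r_{t,(k,+)}-r_{t,(k,-)}=2c_0\alpha s_{t,k}+O(\alpha^2)=-2c_0\alpha\,\Delta B_{t,k}+O(\alpha^2).$$
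The last error is a martingale difference. Its sum is thus centered, with $L^2$ norm $O(\alpha^2\sqrt T)$. Using also $\|M_z\|_{L^2}\le C\alpha\sqrt T$, we obtain
$$\mathcal R=-\frac{c_0\alpha}2\,\mathbb E\langle B_T,W_T\rangle+O(\alpha^2\nu T^{3/2}).$$
Lemma 4 now gives $n\,\mathrm{gen}/\alpha_0\ge(c-C\alpha_0)\alpha\nu T^{3/2}$. For a small fixed $\alpha_0$, the error is at least of order $\varepsilon^4T^{3/2}/n=\gamma\varepsilon^3\sqrt T$. ∎

**Lemma 5 (Delayed instability).** *There is a stopping time $\tau\le t_*$ with $y_\tau=B^y_\tau$ such that, as $J\to\infty$,*
$$\mathbb E|y_\tau|\ge(c-o(1))\sqrt T,\qquad\|p_T\|_{L^2}=o(\nu T),\qquad\big\|y_T-\tfrac12\nu T\operatorname{sign}(y_\tau)\big\|_{L^2}=o(\nu T).$$
*The estimates are uniform over sufficiently small $\alpha$ and over $\lambda\ge J^2$.*

#### B.2.1 Proof of Lemma 5

All limits are uniform as stated, and $o_P$ refers to convergence in probability. The parameters satisfy
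$$\sqrt T=o(\nu T),\qquad\rho/\delta=o(\nu T),\qquad\alpha\rho=\frac{\lambda^2}{J\log\lambda}\to\infty.$$
By Doob's inequality, $\Xi=\max_{t\le T}(|B_t^p|+|B_t^y|)$ satisfies $\|\Xi\|_{L^2}\le C\sqrt T$.

**Step 1: the initial phase.** Let $\tau$ be the first time that $p_t<\rho+\delta|y_t|$, capped at $t_*$. Before $\tau$ we have $u_t=v_t=1$. Hence $y_\tau=B_\tau^y$ and $p_\tau=\mu(t_*-\tau)+B^p_\tau$. It follows that
$$|p_\tau|\le\rho+\Xi,\qquad\mathbb E(t_*-\tau)\le\mathbb E(\rho+2\Xi)/\mu=o(T).$$
Before $\tau$, the increments of $y$ are i.i.d. and symmetric on $\{0,\pm2\}$, and are nonzero with probability at least $1/4$. Continuing them independently up to $t_*$ changes $y_\tau$ by $o_P(\sqrt T)$. The Berry–Esseen theorem gives, for each fixed $\kappa\in(0,1/4)$,
$$\Pr(|y_\tau|<2\kappa\sqrt T)\le C\kappa+o(1).\tag{11}$$
This proves the first assertion.

**Step 2: control of $p$.** The conditional mean of $p_{t+1}^2-p_t^2$ is at most $4-2|p_t\mu_t|$. Summing from $\tau$ gives
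$$\mathbb Ep_T^2+2\,\mathbb E\sum_{\tau\le t<T}|p_t\mu_t|\le C(\rho^2+T).$$
This proves the second assertion. It also shows that $\Pi=\sum_{\tau\le t<T}|\mu_t|\mathbf 1\{|p_t|\ge\rho\}$ has mean at most $C(\rho+T/\rho)=o(\alpha T)$.

Call a time $t\ge\tau$ *exceptional* if $|p_t|\ge\max\{\rho,\delta|y_t|\}$. At such a time $|\mu_t|\ge\mu/2$. So there are at most $2\Pi/\mu=o_P(T)$ exceptional times.

**Step 3: the drift of $y$.** For $t\ge\tau$, we claim
$$|\nu_t|\ge c\alpha^3\min\{1,\delta|y_t|/\rho\}\quad\text{if $t$ is not exceptional},\tag{12}$$
$$\nu-|\nu_t|\le C\alpha^2|\mu_t|\mathbf 1\{|p_t|\ge\rho\}\quad\text{if }\delta|y_t|\ge2\rho.\tag{13}$$
By symmetry, take $p_t,y_t\ge0$. If $p_t<\rho$, then $u_t\ge p_t/\rho$ and $v_t=\max\{-1,(p_t-\delta y_t)/\rho\}$. If $\rho\le p_t<\delta y_t$, then $u_t=1$ and $v_t\le0$. In both cases $u_t-v_t\ge\min\{1,\delta y_t/\rho\}$, which gives (12).

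In (13) we have $u_t=1$, so
$$\nu-\nu_t=\tfrac12[g_-(v_t)-g_-(-1)]\le C\alpha^2\cdot\tfrac12[g_+(v_t)-g_+(-1)]=C\alpha^2\mu_t.$$
If $p_t<\rho$, then $v_t=-1$ and this quantity vanishes.

**Step 4: escape.** Fix $\kappa$ and put $\tau'=\tau+\lfloor\kappa^3T\rfloor$. By (11) and Doob's inequality, with probability at least $1-C\kappa-o(1)$,
$$|y_\tau|\ge2\kappa\sqrt T,\qquad\max_{\tau\le t\le\tau'}|B_t^y-B_\tau^y|\le\kappa\sqrt T.$$
Work on this event, and suppose $y_\tau>0$; the other case is symmetric. Put $Y_t=\kappa\sqrt T+\sum_{\tau\le i<t}\nu_i$. By induction, $y_t\ge Y_t$ and $Y_t$ is nondecreasing on $[\tau,\tau']$.

By (12), $Y$ reaches $\rho/\delta$ after at most $C\alpha^{-5}\rho\log(8\lambda/\kappa)+1=o(T)$ non-exceptional steps. Each later non-exceptional step adds at least $c\alpha^3$. So, outside a further event of probability $o(1)$,
$$y_{\tau'}\ge c\kappa^3\alpha^3T\ge2\rho/\delta+2\Xi.$$
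The drift is nonnegative while $y$ is positive, so $y_t\ge2\rho/\delta$ for all $t\in[\tau',T]$. Now (13) gives
$$\nu(T-\tau')-C\alpha^2\Pi\le\sum_{t<T}\nu_t\le\nu(T-\tau).$$

Here $\alpha^2\Pi=o_P(\nu T)$ and $\tau=T/2+o_P(T)$. Since $\kappa$ is arbitrary, $(\nu T)^{-1}\sum_t\nu_t-\frac12\operatorname{sign}(y_\tau)$ tends to zero in probability. It is bounded, so it also tends to zero in $L^2$. Finally, $\|B_T^y\|_{L^2}=o(\nu T)$. ∎

## C PROOF OF THEOREM 3

For $T=1$, the linear loss in (9) gives the clean lower bound. Let $2\le T\le n$. Write $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and draw $(k,b)$ uniformly from $\{1,2\}\times\{\pm1\}$. For small $\kappa>0$, the losses
$$f(w,(1,b))=\kappa\Big[-2bx+\sqrt{1+\big(x+\tfrac12-\kappa\langle\mathbf 1,y\rangle\big)^2}\Big],\qquad f(w,(2,b))=-\frac{b\langle\mathbf 1,w\rangle}{\sqrt d}$$
define a problem in $\mathcal C_{\rm cv}$.

Take also $\kappa dT<1/2$. Every clean step then adds $b_{I_t}$ to $x$. Each coordinate of $y$ gains $\operatorname{sign}(x_t+\frac12)$ on a type 1 step, and $b_{I_t}$ on a type 2 step. The trajectory does not depend on $\kappa$. Letting $\kappa\to0$ gives
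$$\mathcal E_0(\mathcal C_{\rm cv})\ge d^{-1/2}\,\mathbb E\big[\mathbf 1\{k_1=2\}\,b_1\langle\mathbf 1,W_T\rangle\big].$$

Condition on everything except $b_1$. Each increment of each coordinate is nondecreasing in $b_1$, so its contribution is nonnegative. We keep only the increments of $y$ at odd times $t=2m+1<T$, on the following event, which does not involve $b_1$:

- $k_1=2$ and $k_{I_t}=1$;
- index $1$ occurs exactly once among $I_0,\dots,I_{t-1}$;
- the labels of the other $2m$ draws sum to zero.

On this event, $b_1\operatorname{sign}(x_t+\frac12)=1$. With $\bar b$ the mean of $b_2,\dots,b_n$, the event has probability
$$\frac{n-1}{4n}\cdot\frac tn\Big(1-\frac1n\Big)^{t-1}\cdot\binom{2m}m4^{-m}\,\mathbb E(1-\bar b^2)^m\ge\frac{c\sqrt t}n,$$
because $\mathbb E(1-\bar b^2)^m\ge1-m/(n-1)\ge1/2$. Summing over odd $t$ and the $d-1$ coordinates gives $\mathcal E_0(\mathcal C_{\rm nc})\ge\mathcal E_0(\mathcal C_{\rm cv})\ge c\sqrt d\,T^{3/2}/n$.

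The ratio bound follows from part 3 of Theorem 1. For $T=1$, coupled outputs on neighboring datasets differ with probability at most $1/n$, and then by at most $2\sqrt d$. So both worst-case errors are at most $2\sqrt d/n$. Together with (9) and the ratio bound, this shows that the one-step ratio is $\Theta(\min\{1,\varepsilon/\sqrt d\})$. ∎
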